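\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,times,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\diam}{diam}

\title{How Many Reeb Graphs Recover a Filamentary Metric?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a geodesic space is within Gromov-Hausdorff distance $\e$ of a metric graph with $\beta$ independent cycles, the Reeb graph of the distance to a root underestimates its metric by $O((\beta+1)\e)$. We ask how much of the factor $\beta$ can be removed by using $k$ roots and keeping the largest of the $k$ estimates. We prove that the optimal worst-case error is, up to universal constants,
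\[
\Big(1+\min\Big\{\frac{\beta}{\log (k+1)},\ \frac{\beta^2}{k}\Big\}\Big)\e
\]
for all $\beta$ and $k$. Thus the first $\beta\log\beta$ roots gain only a logarithmic factor, and $\Theta(\beta^2)$ roots are necessary and sufficient for an error $O(\e)$. A greedy choice of roots, which knows neither $\beta$ nor $\e$, attains the bound for every $k$.
\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
A road network, or any other space $X$ made of thin filaments, can be summarized by choosing a root $r$ and collapsing each component of each sphere centered at $r$. The result is a metric graph, the Reeb graph of $d_X(r,\cdot)$. We write $\rho_r(x,y)$ for the distance between the images of $x$ and $y$ in it. Chazal and Sun \cite{CS} proved that $\rho_r\le d_X$. They also proved that if $X$ is $\e$-close to a graph without short edges, then $d_X-\rho_r=O((\beta_1+1)\e)$, where $\beta_1$ is the first Betti number of the Reeb graph. For a network with many cycles this bound is far larger than the thickness of the filaments.

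Since every root gives an underestimate, the estimates from a finite set $R$ of roots can be combined by taking their maximum. The remaining error is
\[
\err(R)=\max_{x,y\in X}\Big(d_X(x,y)-\max_{r\in R}\rho_r(x,y)\Big).
\]
This is the additive distortion of the natural map from $X$ to the $\ell^\infty$ product of the Reeb graphs. Taking the maximum is suggested at the end of \cite{CS}, where the choice of the roots is left for future work. Our question is whether roots can be traded against cycles: can a number of roots depending only on the Betti number remove that number from the error, and what do fewer roots achieve?

\paragraph{Contribution.}
We determine this trade-off up to universal constants. For integers $\beta\ge0$ and $k\ge1$ let
\[
\Phi(\beta,k)=1+\min\Big\{\frac{\beta}{\log_2(k+1)},\ \frac{\beta^2}{k}\Big\}.
\]
A sequence of roots is \emph{greedy} if each new root belongs to a pair $x,y$ that realizes the current error. Our results are stated for \emph{Reeb families of width $\alpha$} (Section~\ref{sec:prelim}). These include the metrics of Reeb graphs, with $\alpha=0$, and those of the $\alpha$-Reeb graphs of \cite{CS}.

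\vskip5pt\noindent
{\bf Theorem \ref{thm:upper}.} {\em Let $X$ be a compact geodesic space with a Reeb family of width $\alpha$. If $d_{GH}(X,G)<\e$ for a finite metric graph $G$ with $\beta_1(G)\le\beta$, then every greedy sequence satisfies
\[
\err(\{r_1,\dots,r_k\})\le C\,\Phi(\beta,k)\,(\e+\alpha)\qquad\text{for all }k\ge 1,
\]
where $C$ is a universal constant.}

\vskip5pt\noindent
{\bf Theorem \ref{thm:lower}.} {\em For all $\beta\ge 0$, $k\ge1$ and $\e>0$ there are a compact geodesic space $X$ and a finite metric graph $G$, with $\beta_1(G)\le\beta$ and $d_{GH}(X,G)<\e$, such that
\[
\err(R)\ge c\,\Phi(\beta,k)\,\e
\]
for every Reeb family on $X$ and every set $R$ of at most $k$ roots. Here $c>0$ is a universal constant, and all edges of $G$ can be made longer than any prescribed length.}

\vskip5pt\noindent
The two terms of the minimum give two regimes.
\begin{itemize}
\item[-] Up to $k\approx\beta\log\beta$, dividing the one-root error by a large factor $N$ takes $2^{\Theta(N)}$ roots. This number does not depend on the size of the network.
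\item[-] Beyond that point the error is inversely proportional to $k$, until it reaches the order of $\e$ at $k\approx\beta^2$. In particular, placing a bounded number of roots near every branch point and on every edge of $G$ can leave an error of order $\e\beta/\log\beta$.
\end{itemize}

\paragraph{Related work.}
The one-root estimate of \cite{CS} is developed in the journal version \cite{CHS}. M\'emoli, Okutan and Wang \cite{MOW} compare a Reeb graph with the best approximating graph of a given Betti number, again with a linear factor. Related distortion bounds, in particular for Riemannian manifolds, are due to M\'emoli and Okutan \cite{MO} and Gelbukh \cite{Ge}. In graph theory a similar role is played by layering partitions \cite{CDNRV}. Chakraborty and Vax\`es \cite{CV} bound the additive distortion of rooted constructions by counting the rooted geodesics needed to cover a geodesic. They also use a path with many vertices equidistant from the root, a discrete relative of the fans in Section~\ref{sec:lower}. All these approximations use one root. For $k=1$ our upper bound is of the same kind as those in \cite{CS,MOW}. We know of no earlier bound that improves with $k$, and of no lower bound for several roots.

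The estimate $\max_{r\in R}|d_X(r,x)-d_X(r,y)|$ is classical in landmark methods \cite{GH,KSW}. It satisfies no bound in terms of $\beta$, $k$ and $\e$: on a circle of length $L$ its error is at least $L/2k$, whereas one Reeb graph is exact.

Three of our tools adapt known ideas. The greedy rule and its pigeonhole analysis follow farthest point sampling \cite{Go}. Lemma~\ref{lem:count} is an approximate version of the fact that the polytope of $1$-Lipschitz functions on $n$ points has $2^{O(n)}$ faces. The exact generic count is due to Gordon and Petrov \cite{GP}, and the encoding of forests by degree vectors appears there and in \cite{Po}. Representing a set by its first element in a random order is the device of \cite{Co}.

\vskip10pt
Section~\ref{sec:prelim} defines Reeb families. Section~\ref{sec:approx} shows that among any $k+1$ roots one is nearly redundant, and Section~\ref{sec:algo} deduces the guarantee for the greedy rule. The matching examples are built in Section~\ref{sec:lower}.

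\section{Preliminaries: metric graphs and Reeb families}\label{sec:prelim}

Metric graphs are finite and connected, and may have loops and multiple edges. The first Betti number of $G$ is denoted by $\beta_1(G)$. The Gromov-Hausdorff distance $d_{GH}$ is half the infimum of the distortions of correspondences. So if $d_{GH}(X,G)<\e$, there is a map $\varphi:X\to G$ with
\begin{equation}\label{eq:phi}
|d_G(\varphi(x),\varphi(y))-d_X(x,y)|<2\e\qquad(x,y\in X).
\end{equation}
In any metric space, $f_r$ denotes the distance to the point $r$.

\begin{definition}
Let $X$ be a compact geodesic space and $\alpha\ge0$. A \emph{Reeb family of width $\alpha$} assigns to each $r\in X$ a pseudometric $\rho_r$ on $X$ such that:
\begin{itemize}
\item[(R1)] $\rho_r\le d_X$, and $\rho_r(x,y)=0$ if $x$ and $y$ are joined by a path on which $f_r$ is constant;
\item[(R2)] for all $x,y\in X$ and $\alpha'>\alpha$ there is a path $\gamma$ from $x$ to $y$ such that any points $z_0,\dots,z_m$, $m\geq1$, visited in this order by $\gamma$ satisfy
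\[
\sum_{i=1}^m|f_r(z_i)-f_r(z_{i-1})|\le\rho_r(x,y)+2\alpha'm .
\]
\end{itemize}
\end{definition}

By (R1) each $\rho_r$ is continuous, so the maximum defining $\err(R)$ is attained.

Every $X$ has a Reeb family of width $0$: let $\rho_r(x,y)$ be the infimum of the total variation of $f_r\circ\gamma$ over the paths $\gamma$ from $x$ to $y$. This is the Reeb metric as defined in \cite{MOW}, and it requires no finiteness assumption.

The metrics of \cite{CS} are also covered. The Reeb graph identifies points in the same path component of a level set of $f_r$. The $\alpha$-Reeb graph is defined from a cover of the range of $f_r$ by intervals of length at most $\alpha$. It identifies points of equal height in the same path component of the preimage of one of these intervals. As in \cite{CS}, assume that the quotient $H$ is a finite graph, and measure lengths in $H$ by the variation of the induced height $f_*$. Then $f_*$ is $1$-Lipschitz, and it is shown in \cite[Section 3.2]{CS} that the quotient map $\pi:X\to H$ is $1$-Lipschitz.

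\begin{lemma}
The pseudometric $\rho_r(x,y)=d_H(\pi(x),\pi(y))$ satisfies (R1) and (R2), with $\alpha=0$ in the case of the Reeb graph.
\end{lemma}

\begin{proof}
Only (R2) needs a proof. Cut a geodesic from $\pi(x)$ to $\pi(y)$ into arcs $J_i=[g_{i-1},g_i]$ shorter than $\alpha'-\alpha$, and let $U_i=\{z\in X:|f_r(z)-f_*(g_i)|<\alpha'\}$. Two points of a fiber of $\pi$ are joined by a path on which $f_r$ stays within $\alpha$ of their height. So each fiber over $J_i$ lies in one path component of $U_i$. These components are open, hence they cut $\pi^{-1}(J_i)$ into finitely many compact sets with disjoint images. Since $J_i$ is connected, $\pi^{-1}(J_i)$ lies in a single component.

Choose a point over each $g_i$, starting with $x$ and ending with $y$, and join consecutive points inside the sets $U_i$. Along the $i$-th piece of the resulting path, $f_r$ is within $\alpha'$ of $f_*(g_i)$. As $\sum_i|f_*(g_i)-f_*(g_{i-1})|\le\rho_r(x,y)$, this path satisfies (R2).
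\end{proof}

\section{Approximation with several roots}\label{sec:approx}

This section proves that one root in any list can stand in for another.

\begin{theorem}\label{thm:two}
Let $X$ be a compact geodesic space with a Reeb family of width $\alpha$, and let $d_{GH}(X,G)<\e$ with $\beta_1(G)\le\beta$. For any $r_1,\dots,r_{k+1}\in X$ there are indices $i<j$ such that
\[
\rho_{r_i}(r_j,y)\ge d_X(r_j,y)-C\,\Phi(\beta,k)(\e+\alpha)\qquad\text{for all }y\in X,
\]
where $C$ is a universal constant.
\end{theorem}

We first prove a corresponding statement about the graph $G$, and return to $X$ in Section~\ref{sec:back}.

\subsection{Slack and loss}

An \emph{arc} is a directed simple path in $G$, possibly reduced to a point. Let $P$ be an arc from $u$ to $v$, of length $|P|$, and let $p\in G$. Define the \emph{slack} and the \emph{loss} of $P$ by
\[
s_p(P)=|P|-f_p(v)+f_p(u),\qquad
\loss_p(P)=\inf\Big(m+|P|-\sum_{i=1}^m|f_p(z_i)-f_p(z_{i-1})|\Big),
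\]
where the infimum is over $m\ge1$ and points $u=z_0,\dots,z_m=v$ in this order on $P$. With a suitable unit of length, the loss will bound the amount by which a Reeb graph rooted near $p$ can shorten $P$.

Slack is nonnegative and additive under concatenation. Loss is subadditive, and $\loss_p(P)\le1+s_p(P)$. For a second point $q$ and $h=f_p-f_q$ we have $s_q(P)=s_p(P)+h(v)-h(u)$, so
\begin{equation}\label{eq:h}
\loss_q(P)\le 1+s_p(P)+h(v)-h(u).
\end{equation}
On an edge that does not have $q$ in its interior, $f_q$ is the minimum of two functions of slopes $+1$ and $-1$. Hence every edge splits into at most four pieces on which $f_q$ has constant slope $\pm1$. If $P$ has $\nu$ vertices in its interior, it follows that
\begin{equation}\label{eq:hop}
\loss_q(P)\le4(\nu+1).
\end{equation}

\begin{definition}
Two points $p,q\in G$ are \emph{$T$-interchangeable} if every arc $P$ satisfies
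\[
\loss_q(P)\le s_p(P)+T\quad\text{and}\quad\loss_p(P)\le s_q(P)+T.
\]
\end{definition}

All arcs must be considered here, since an arc that is not a geodesic of $G$ may become one in a Reeb graph.

In Sections~\ref{sec:quad} and~\ref{sec:exp} we assume that $\beta\ge1$ and that $G$ has $n\le2\beta$ vertices and at most $3\beta$ edges. We fix an integer $D$ with $1\le D\le\beta$. Lists of points may contain repetitions.

\subsection{Bounding the loss by $\beta^2/k$}\label{sec:quad}

\begin{lemma}\label{lem:quad}
In any list of more than $9\beta^2/D$ points of $G$, two entries are $19D$-interchangeable.
\end{lemma}

\begin{proof}
Let $e:[0,l]\to G$ parametrize an edge by arc length. For each vertex $v$ there is $t_v\in[0,l]$ such that $t\mapsto d_G(e(t),v)$ has slope $1$ before $t_v$ and slope $-1$ after it. Sort the $n$ numbers $t_v$, with multiplicity, and cut the edge at every $D$-th one. Each resulting interval has at most $D$ of these numbers in its interior. Doing this on all edges gives at most $3\beta(2\beta/D+1)\le9\beta^2/D$ closed intervals. Two entries $p=e(t)$ and $q=e(t')$ lie in the same one. Then $h=f_p-f_q$ equals $\pm|t-t'|$ at all but at most $D$ vertices, so it takes at most $D+2$ values on the vertices.

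Let $P$ be an arc. If it contains no vertex, its loss is at most $4$. Otherwise let $v_1$ be its first vertex. Given $v_i$, let $v_i'$ be the last vertex of $P$ with $h(v_i')=h(v_i)$, and let $v_{i+1}$ be the vertex following $v_i'$, if there is one. The values $h(v_i)$ are distinct, so there are at most $D+2$ subarcs $[v_i,v_i']$. Apply \eqref{eq:h} to each of them. The rest of $P$ consists of at most $D+3$ arcs without interior vertices, to which we apply \eqref{eq:hop}. This gives
\[
\loss_q(P)\le s_p(P)+(D+2)+4(D+3)\le s_p(P)+19D .
\]
The same argument applies with $p$ and $q$ exchanged.
\end{proof}

\subsection{Bounding the loss by $\beta/\log k$}\label{sec:exp}

The next lemma is useful when there are far fewer roots than edges, so that two of them need not share an edge.

\begin{lemma}\label{lem:exp}
In any list of at least $2^{1450\beta/D}$ points of $G$, two entries are $75D$-interchangeable.
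\end{lemma}

We will attach to each point a set of $O(\beta/D)$ vertices and classify its distance function on that set. For a $1$-Lipschitz function $f$ on a metric space with metric $d$, put
\[
s_f(a,b)=d(a,b)-f(b)+f(a).
\]
This quantity is nonnegative and satisfies the triangle inequality. In $G$ we abbreviate $s_{f_p}(a,b)$ to $s_p(a,b)$. It is at most $s_p(P)$ for every arc $P$ from $a$ to $b$. Components of directed graphs are always taken ignoring directions.

\begin{lemma}\label{lem:count}
Let $L$ be a metric space with $l$ points, and let $\tau\ge0$ be an integer. The $1$-Lipschitz functions on $L$ can be divided into at most $2^{(2\tau+11)l}$ classes with the following property. If $f$ and $g$ are in the same class, then $f-g$ varies by at most $2D$ on each component of the graph on $L$ whose edges are the pairs $(a,b)$ with $s_f(a,b)\le \tau D$.
\end{lemma}

\begin{proof}
We may assume $l\geq1$. Put $\kappa=\tau+1$. For $u:L\to\mathbb Z$ and $a\ne b$ let
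\[
\sigma_u(a,b)=\lceil d(a,b)/D\rceil-u(b)+u(a).
\]
Call $u$ \emph{feasible} if $\sigma_u\ge0$. Let $\Gamma(u)$ be the directed graph on $L$ formed by the pairs with $\sigma_u(a,b)\le\kappa$. Call a feasible $u$ \emph{rigid} if $\Gamma(u)$ is connected.

If $f$ is $1$-Lipschitz then $u=\lfloor f/D\rfloor$ is feasible and $\sigma_u<s_f/D+2$. So $\Gamma(u)$ contains the graph in the statement. It therefore suffices to classify the feasible functions so that, for $u,v$ in one class, $u-v$ is constant on each component of $\Gamma(u)$.

To a forest $F$ on $L$ with directed edges, associate the linear form
\[
\mu_F(u)=\sum_{(a,b)\in F}\big(u(b)-u(a)\big).
\]
Its coefficients are integers whose absolute values sum to at most $2l$. So there are at most $2^l\binom{3l}{l}\le2^{4l}$ such forms.

\emph{Step 1: up to additive constants there are at most $2^{(2\kappa+5)l}$ rigid functions.}
For each rigid $u$ choose a spanning tree $T_u\subset\Gamma(u)$. If $\mu_{T_u}=\mu_{T_v}$, then
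\[
\sum_{T_u}\sigma_v+\sum_{T_v}\sigma_u=\sum_{T_u}\sigma_u+\sum_{T_v}\sigma_v\le2\kappa l .
\]
Fix one $u$ for each form that occurs. Any $v$ with the same form is determined, up to a constant, by the values of $\sigma_v$ on $T_u$. These are $l-1$ nonnegative integers of sum at most $2\kappa l$, which leaves at most $2^{(2\kappa+1)l}$ possibilities.

\emph{Step 2: for each feasible $u$ there is a rigid $u^*$ such that $u-u^*$ is constant on each component of $\Gamma(u)$.}
If $\Gamma(u)$ is disconnected, add $1$ to $u$ on one component. This changes $\sigma_u$ only on pairs entering or leaving the component, where it was at least $\kappa+1$. So the function stays feasible and its graph loses no edge. After finitely many additions on this component, an entering pair becomes an edge and the number of components drops. Repeat until the graph is connected. Note that $\Gamma(u)\subset\Gamma(u^*)$.

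\emph{Step 3: the classes.}
For each feasible $u$ choose $u^*$ as in Step 2, and a forest $F_u$ consisting of a spanning tree of each component of $\Gamma(u)$. Classify $u$ by the form $\mu_{F_u}$ and by $u^*$ up to a constant. There are at most $2^{(2\kappa+9)l}=2^{(2\tau+11)l}$ classes.

Let $u,v$ be in one class and put $\psi=v-u^*$. This function is constant on the components of $\Gamma(v)$. We claim that $\psi(b)\le \psi(a)$ for every edge $(a,b)$ of $\Gamma(u^*)$. Otherwise
\[
\sigma_v(a,b)=\sigma_{u^*}(a,b)-\psi(b)+\psi(a)<\kappa,
\]
so $(a,b)\in\Gamma(v)$ and $\psi(a)=\psi(b)$, a contradiction. In particular every term of the sum $\mu_{F_u}(\psi)$ is nonpositive. But $\mu_{F_u}(\psi)=\mu_{F_v}(\psi)=0$, so every term vanishes. Thus $v-u^*$ is constant on the components of $\Gamma(u)$. The same holds for $u-u^*$, and hence for $u-v$.
\end{proof}

We now choose the vertices attached to a point $p\in G$. A \emph{$p$-run} is an arc $P$ that starts and ends at vertices, contains exactly $3D$ vertices, and has $s_p(P)\le24D$. Its first, middle and last $D$ vertices form its \emph{head}, \emph{body} and \emph{tail}. Fix a maximal family of $p$-runs with pairwise disjoint bodies. It has at most $2\beta/D$ members. Let $K_p$ be the union of their bodies. A \emph{sample for $p$} is a set of vertices that meets the head and the tail of every run in the family.

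\begin{lemma}\label{lem:sample}
Let $L$ be a sample for both $p$ and $q$. If $f_p|_L$ and $f_q|_L$ are in the same class of Lemma~\ref{lem:count} for $\tau=174$, then $p$ and $q$ are $75D$-interchangeable.
\end{lemma}

\begin{proof}
First let $Q$ be an arc with $\nu$ interior vertices, none of them in $K_p$. Group these vertices into $\lfloor\nu/3D\rfloor$ consecutive blocks of size $3D$, ignoring the remainder. By maximality of the family, no block spans a $p$-run. Hence $s_p(Q)\ge24D\lfloor\nu/3D\rfloor\ge8(\nu+1)-24D$, and \eqref{eq:hop} gives
\begin{equation}\label{eq:avoid}
\loss_q(Q)\le\tfrac12s_p(Q)+12D .
\end{equation}

Now let $P$ be any arc. If it misses $K_p$, then \eqref{eq:avoid} suffices. Otherwise cut it at all its vertices in $K_p$. This produces two end pieces, possibly reduced to points, and inner pieces with both endpoints in $K_p$. Call an inner piece $Q$ \emph{heavy} if $s_p(Q)>126D$. By \eqref{eq:avoid},
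\[
\loss_q(Q)\le s_p(Q)+12D\ \text{ for an end piece},\qquad
\loss_q(Q)\le s_p(Q)-51D\ \text{ for a heavy piece}.
\]
If there are $t$ heavy pieces, the rest of $P$ consists of $t+1$ \emph{stretches}. Each stretch is a point of $K_p$ or a concatenation of inner pieces that are not heavy.

Every $v\in K_p$ is in the body of a chosen run. So there are $a_v,b_v\in L$, in the head and tail of that run, with $s_p(a_v,v)+s_p(v,b_v)\le24D$. In particular $s_p(a_v,b_v)\le24D$. If an inner piece from $v$ to $v'$ is not heavy, then
\[
s_p(a_v,b_{v'})\le(24+126+24)D=174D .
\]
Consequently, for a stretch $S$ from $u$ to $v$, the points $a_u$ and $b_v$ lie in one component of the graph of Lemma~\ref{lem:count}. With $h=f_p-f_q$ this gives $h(b_v)-h(a_u)\le2D$. The inequalities $s_q(a_u,u)\ge0$ and $s_q(v,b_v)\ge0$ give
\[
h(u)\ge h(a_u)-24D,\qquad h(v)\le h(b_v)+24D .
\]
So $h(v)-h(u)\le50D$, and $\loss_q(S)\le s_p(S)+51D$ by \eqref{eq:h}. Summing over the end pieces, heavy pieces and stretches,
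\[
\loss_q(P)\le s_p(P)+24D-51Dt+51D(t+1)=s_p(P)+75D .
\]
The hypotheses are symmetric in $p$ and $q$, so the other inequality holds too.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exp}]
Put $N=\beta/D\ge1$. Rank the vertices from $1$ to $n$ uniformly at random. For each entry $p$, let $L_p$ consist of the vertex of least rank in each head and each tail of its family of runs. This is a sample for $p$ with at most $4N$ elements. The least rank in a fixed set of $D$ vertices has expectation $(n+1)/(D+1)\le n/D\le2N$. So the sum of the ranks in $L_p$ has expectation at most $8N^2$. By Markov's inequality and averaging, there is a ranking for which this sum is at most $16N^2$ for at least half of the entries.

With $\theta=1/(4N)$, the number of sets of positive integers with sum at most $16N^2$ is at most
\[
e^{16N^2\theta}\prod_{i\ge1}(1+e^{-\theta i})\le e^{16N^2\theta+1/\theta}=e^{8N}\le2^{12N}.
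\]
On a set of at most $4N$ vertices, Lemma~\ref{lem:count} with $\tau=174$ gives at most $2^{1436N}$ classes. So among these entries the pair formed by $L_p$ and the class of $f_p|_{L_p}$ takes at most $2^{1448N}$ values. Since $\frac12 2^{1450N}>2^{1448N}$, two entries share a value, and Lemma~\ref{lem:sample} applies.
\end{proof}

\subsection{From the graph to the space}\label{sec:back}

\begin{lemma}\label{lem:graph}
Let $G$ be any finite metric graph with $\beta_1(G)\le\beta$. In any list of $k+1$ points of $G$, two entries are $C_0\Phi(\beta,k)$-interchangeable, where $C_0$ is universal.
\end{lemma}

\begin{proof}
Suppose first that $\beta\geq 1$ and that $G$ has at most $2\beta$ vertices and $3\beta$ edges. By \eqref{eq:hop}, any two points are $12\beta$-interchangeable. If $k\ge9\beta$, apply Lemma~\ref{lem:quad} with $D=\lceil9\beta^2/k\rceil$. Otherwise $12\beta\le108\beta^2/k$. In both cases two entries are $O(1+\beta^2/k)$-interchangeable. Similarly, if $\log_2(k+1)\ge1450$, apply Lemma~\ref{lem:exp} with $D=\lceil1450\beta/\log_2(k+1)\rceil$, and otherwise use the bound $12\beta$. In both cases two entries are $O(1+\beta/\log_2(k+1))$-interchangeable. The better of these two bounds is $O(\Phi)$.

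If $G$ is a tree, a distance function has at most two monotone pieces on any arc, so every loss is at most $2$. In the remaining case, delete leaves repeatedly to obtain a subgraph $G_0$. Suppress its vertices of degree two, keeping one if $G_0$ is a circle. By Euler's formula $G_0$ then has at most $2\beta$ vertices and $3\beta$ edges. For $p\in G$ let $\bar p$ be the nearest point of $G_0$, so that $f_p-f_{\bar p}$ is constant on $G_0$. An arc of $G$ consists of at most one arc of $G_0$ and at most two arcs in the deleted trees. Each of the latter has loss at most $2$ for every root. Hence if $\bar p,\bar q$ are $T$-interchangeable in $G_0$, then $p,q$ are $(T+4)$-interchangeable in $G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Rescale all lengths so that $11\e+2\alpha=1$, and take $\varphi$ as in \eqref{eq:phi}. By Lemma~\ref{lem:graph} there are $i<j$ such that $q=\varphi(r_i)$ and $p=\varphi(r_j)$ are $T$-interchangeable, with $T=C_0\Phi(\beta,k)$. Write $r=r_i$ and $x=r_j$, and let $y\in X$.

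Let $\gamma$ be the path from $x$ to $y$ given by (R2) for $\alpha'=\alpha+\e/2$. Choose finitely many points $x=x_0,x_1,\dots$, ending with $y$, in order along $\gamma$ and with consecutive distances at most $\e$. Join their images under $\varphi$ by geodesics of $G$, which have length less than $3\e$. A point $z$ on the geodesic starting at $\varphi(x_t)$ satisfies $|f_q(z)-f_r(x_t)|\le5\e$.

These geodesics form a walk in a subdivision of $G$. Erasing its loops gives an arc $P$ from $p$ to $\varphi(y)$ whose points the walk visits in the same order. So by (R2), any points $z_0,\dots,z_m$ in order on $P$ satisfy
\[
\sum_{t=1}^m|f_q(z_t)-f_q(z_{t-1})|\le\rho_r(x,y)+(2\alpha'+10\e)m=\rho_r(x,y)+m .
\]
Therefore
\[
\rho_r(x,y)\ge|P|-\loss_q(P)\ge|P|-s_p(P)-T=d_G(p,\varphi(y))-T\ge d_X(x,y)-T-1 .
\]
In the original scale the error is at most $(T+1)(11\e+2\alpha)$.
\end{proof}

\section{Algorithm}\label{sec:algo}

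The roots are chosen as follows. Start with any $r_1\in X$. Given $R_t=\{r_1,\dots,r_t\}$, find a pair $x,y$ that realizes $\err(R_t)$ and put $r_{t+1}=x$. Each round computes one new Reeb graph and updates the maximum of the Reeb metrics. The rule does not use $G$, $\beta$ or $\e$, and it knows the exact error after each round.

\begin{theorem}\label{thm:upper}
Let $X$ be a compact geodesic space with a Reeb family of width $\alpha$. If $d_{GH}(X,G)<\e$ for a finite metric graph $G$ with $\beta_1(G)\le\beta$, then every greedy sequence satisfies $\err(R_k)\le C\,\Phi(\beta,k)(\e+\alpha)$ for all $k\ge1$, where $C$ is a universal constant.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:two} to $r_1,\dots,r_{k+1}$, and let $i<j$ be the indices it provides. By the choice of $r_j$, there is $y$ such that the pair $r_j,y$ realizes $\err(R_{j-1})$. Since $r_i\in R_{j-1}\subset R_k$,
\[
\err(R_k)\le\err(R_{j-1})\le d_X(r_j,y)-\rho_{r_i}(r_j,y)\le C\,\Phi(\beta,k)(\e+\alpha).\qedhere
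\]
\end{proof}

The same proof shows that if each round only finds a pair with error at least $\err(R_t)/2$, the bound holds with $2C$ in place of $C$.

\section{Tightness of the bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For all $\beta\ge 0$, $k\ge1$ and $\e>0$ there are a compact geodesic space $X$ and a finite metric graph $G$, with $\beta_1(G)\le\beta$ and $d_{GH}(X,G)<\e$, such that $\err(R)\ge c\,\Phi(\beta,k)\e$ for every Reeb family on $X$ and every set $R$ of at most $k$ roots. Here $c>0$ is a universal constant, and all edges of $G$ can be made longer than any prescribed length.
\end{theorem}

We build a space with many test pairs, each joined by several geodesics. To estimate a pair well, a root must avoid shortening all of these geodesics. No root will do so for more than two pairs. Only property (R1) is used.

\subsection{The construction}

Fix a real number $\lambda\ge1$, integers $m\ge1$ and $N\ge2$, and a set $\mathcal B\subset\{0,1\}^N$ with $1\le|\mathcal B|\le m$. Put
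\[
\ell=m+(m+1)\lambda,\qquad\Lambda=4N\ell .
\]
The space $X$ is glued from segments and sectors, and carries the induced length metric. A \emph{sector} is a Euclidean circular sector of radius $1$ and angle $\pi/3$. Its three \emph{corners}, the center and the two endpoints of its circular side, are at mutual distance $1$.

\paragraph{Fans.}
Let $S\ge2\ell$. A \emph{fan} with apex $w$, ends $u,v$ and radius $S$ is built as follows. Form a chain from $u$ to $v$ in which $m+1$ segments of length $\lambda$ alternate with $m$ sectors. Each sector is attached at the two endpoints of its circular side. Then join $w$ to the center of each sector by a segment of length $S-\lambda-1$. Inside the fan, the ends are at distance $\ell$ from each other and at distance $S$ from the apex. Fans will meet the rest of $X$ only at their apex and ends.

We say that a root $r$ \emph{shortens} the fan if $\rho_r(u,v)\le\ell-m$.

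\begin{lemma}\label{lem:fan}
Let $F$ be a fan in $X$ and let $r\notin F\setminus\{w,u,v\}$. If $f_r(u)\ge f_r(w)+S$ and $f_r(v)\ge f_r(w)+S$, then $r$ shortens $F$.
\end{lemma}

\begin{proof}
Every point on the circular side of a sector of $F$ is at distance $S-\lambda$ from $w$ inside $F$. A path from $r$ to such a point that enters $F$ at $u$ or $v$ has length at least $f_r(w)+S$. So $f_r$ equals $f_r(w)+S-\lambda$ on all the circular sides. By (R1), $\rho_r$ vanishes between the endpoints of each of them, and $\rho_r(u,v)\le(m+1)\lambda=\ell-m$.
\end{proof}

\paragraph{The core.}
Take five points $p,q,p',q',z$. For $1\le j\le N$ put $S_j^\pm=\Lambda\pm j\ell$. The \emph{$j$-th lock} on $(p,q)$ consists of a new point $t_j$, called its \emph{tip}, and of:
\begin{itemize}
\item[-] a fan with apex $q$ and radius $S_j^+$, with one end at $t_j$ and the other end joined to $p$ by a segment of length $S_j^--\ell$;
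\item[-] a fan with apex $p$ and radius $S_j^-$, with one end at $t_j$ and the other end joined to $q$ by a segment of length $S_j^+-\ell$.
\end{itemize}
Build $N$ locks on $(p',q')$ in the same way, with tips $t'_1,\dots,t'_N$. For $1\le s\le N$ and $\delta\in\{0,1\}$ add an \emph{address fan} $F_{s,\delta}$ with apex $z$, radius $\Lambda$ and new ends $u_{s,\delta},v_{s,\delta}$. Finally join $z$ to $p$ and to $p'$ by two \emph{bridges} of length $2\Lambda$. The resulting space is the \emph{core} $Z$.

A path from $p$ to $q$ in $Z$ crosses some lock, so it has length at least $(S_j^--\ell)+(S_j^+-\ell)=2\Lambda-2\ell>\Lambda+N\ell$. Hence a shortest path from $p$ or $q$ to $t_j$ stays in the $j$-th lock and avoids the other of these two points. This gives
\begin{equation}\label{eq:lock}
d_Z(p,t_j)=S_j^-,\qquad d_Z(q,t_j)=S_j^+ .
\end{equation}
The first distance is realized by a path along the chain of the first fan, and the second by a path along the chain of the second fan. The same holds for the locks on $(p',q')$.

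\paragraph{The wings.}
Put $M=2\diam Z$, so that $M\ge8\Lambda$. For each $b\in\mathcal B$ attach two \emph{wings} to $Z$. The left wing has new nodes $o,a_1,\dots,a_N$ and the following segments, for $1\le s,i\le N$:
\[
\begin{array}{c|ccccc}
\text{segment}& o\,u_{s,b_s}& o\,a_i& a_i\,p& a_i\,q& a_i\,t'_i\\ \hline
\text{length}& M+(\Lambda-\ell)/2& M&2M&2M&2M+i\ell
\end{array}
\]
The right wing has new nodes $o',a'_1,\dots,a'_N$. It is defined by the same table with $v_{s,b_s},p',q',t_i$ in place of $u_{s,b_s},p,q,t'_i$. We regard the points of attachment as belonging to $Z$ and not to the wings. This completes the description of $X$.

Each segment joining a wing to $Z$ is longer than $\diam Z$. So every geodesic of $X$ between two points of $Z$ stays in $Z$.

\begin{lemma}\label{lem:G}
There is a metric graph $G$ with $d_{GH}(X,G)\le2$, with $\beta_1(G)\le33Nm$, and with no edge shorter than $\lambda$.
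\end{lemma}

\begin{proof}
Replace each sector by a tripod with three legs of length $1/2$ ending at its corners. Distances between points of the segments do not change. Relate each point of a segment to itself, and each point of a sector to all points of its tripod. Sectors and tripods have diameter $1$, so this correspondence has distortion at most $4$.

The corners have degree two in $G$. After suppressing them, the edges of $G$ correspond to the segments of $X$, all of which have length at least $\lambda$. The $6N$ fans contain at most $18Nm$ segments, the rest of the core contains $4N+2\le5Nm$, and the wings contain $10N|\mathcal B|\le10Nm$.
\end{proof}

\subsection{Bounding the number of pairs served by a root}

Consider a triple $(b,i,j)\in\mathcal B\times\{1,\dots,N\}^2$. Its \emph{test pair} consists of
\begin{itemize}
\item[-] the point $x$ of the segment $a_iq$ in the left wing of $b$, at distance $j\ell$ from $a_i$;
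\item[-] the point $y$ of the segment $a'_jq'$ in the right wing of $b$, at distance $i\ell$ from $a'_j$.
\end{itemize}
The \emph{fans of the triple} are the $N$ address fans $F_{s,b_s}$, the two fans of the lock with tip $t_j$, and the two fans of the lock with tip $t'_i$. A root \emph{serves} the triple if it shortens none of them.

\begin{lemma}\label{lem:pair}
If $r$ does not serve $(b,i,j)$, then its test pair satisfies $\rho_r(x,y)\le d_X(x,y)-m$.
\end{lemma}

\begin{proof}
Put $W=4M+\Lambda+(i+j)\ell$. A geodesic from $x$ to $y$ runs through the left wing to a point $e\in Z$, then inside $Z$ to a point $e'$, and then through the right wing. The tables give the lengths of the direct routes in the wings, minus $2M$:
\[
\begin{array}{c|cccc}
e&p&q&t'_i&u_{s,b_s}\\ \hline
\text{from }x& j\ell&-j\ell&(i+j)\ell&j\ell+(\Lambda-\ell)/2
\end{array}
\]
\[
\begin{array}{c|cccc}
e'&p'&q'&t_j&v_{s,b_s}\\ \hline
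\text{to }y& i\ell&-i\ell&(i+j)\ell&i\ell+(\Lambda-\ell)/2
\end{array}
\]
Any other simple route in a wing passes through $o$ or $o'$ and has length at least $4M$. Using it gives a total length of at least $6M-N\ell>W$. If the part from $e$ to $e'$ crosses a bridge, the total length is at least $4M-(i+j)\ell+2\Lambda\ge W$.

The remaining possibilities for $(e,e')$ are
\[
(p,t_j),\quad(q,t_j),\quad(t'_i,p'),\quad(t'_i,q'),\quad(u_{s,b_s},v_{s',b_{s'}}).
\]
By \eqref{eq:lock}, each of the first four gives total length exactly $W$. The last gives $W$ if $s=s'$, and more otherwise. So $d_X(x,y)=W$, and each fan of the triple has its chain traversed, with length $\ell$, by some geodesic from $x$ to $y$. If $r$ shortens that fan, then (R1) and the triangle inequality give $\rho_r(x,y)\le W-m$.
\end{proof}

\begin{lemma}\label{lem:serve}
Every point $r\in X$ serves at most two triples.
\end{lemma}

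\begin{proof}
An address fan $F$ meets the rest of $Z$ only at $z$. Suppose that $r$ lies in $Z$ but not in $F\setminus\{z\}$, or in a wing that is not attached to $F$. Then the geodesics from $r$ to the ends of $F$ pass through $z$, and $r$ shortens $F$ by Lemma~\ref{lem:fan}. So a root in $Z$ shortens all address fans but at most one, and serves no triple because $N\ge2$. A root in a wing of $b$ serves only triples with first entry $b$.

By symmetry, assume that $r$ lies in the left wing of $b$. There is an index $i_0$ such that, for each $i\ne i_0$, the route from $r$ to $t'_i$ inside the wing passes through $o$. The part of that route after $o$ is longer than $3M$, whereas
\[
d_X(o,t'_i)\le M+\Lambda/2+\diam Z<3M .
\]
So the route is not a geodesic. The wing is not attached to any $t_j$. Thus, for every lock except possibly the one with tip $t'_{i_0}$, a geodesic from $r$ to the tip passes through one of the two points on which the lock is built.

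Consider the $j$-th lock on $(p,q)$, and put $A^-=f_r(p)+S_j^-$ and $A^+=f_r(q)+S_j^+$. By the previous paragraph and \eqref{eq:lock}, $f_r(t_j)=\min\{A^-,A^+\}$. Suppose that $A^-\ge A^++\ell$, so that $f_r(t_j)=A^+$. Let $u$ be the other end of the fan with apex $q$. A geodesic from $r$ reaches $u$ either along the segment from $p$, or through that fan after entering it at $q$ or $t_j$. Hence $f_r(u)\ge\min\{A^--\ell,A^+\}=A^+$, and Lemma~\ref{lem:fan} shows that $r$ shortens this fan. In the same way, $r$ shortens the fan with apex $p$ if $A^+\ge A^-+\ell$.

So if $r$ serves $(b,i,j)$ then $|A^--A^+|<\ell$, that is,
\[
|f_r(p)-f_r(q)-2j\ell|<\ell .
\]
This holds for at most one $j$. The same argument for the locks on $(p',q')$ leaves at most one value of $i$ besides $i_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By scaling we may take $\e=3$, and we choose $\lambda$ larger than the prescribed edge length. If $\beta\ge1$, put
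\[
n=\beta/33,\qquad \xi=\max\{2\log_2(k+1),\,5k/n\},\qquad N=\lceil\xi\rceil .
\]
Then $2\le N\le2\xi$, and $n/\xi\ge c_0(\Phi(\beta,k)-1)$ with $c_0=1/(5\cdot33^2)$.

Suppose that $\beta\ge1$ and $N\le n$. Put $m=\lfloor n/N\rfloor$, choose $\mathcal B$ of size $\min\{2^N,m\}$, and construct $X$. The graph of Lemma~\ref{lem:G} has $\beta_1(G)\le\beta$. We have $2^N\ge(k+1)^2>2k$ and $mN^2\ge nN/2>2k$, so there are more than $2k$ triples. By Lemma~\ref{lem:serve}, some triple is served by no root of $R$. Lemma~\ref{lem:pair} then gives
\[
\err(R)\ge m\ge\max\{1,\,n/(4\xi)\}\ge \frac{c_0}{8}\,\Phi(\beta,k).
\]

If $\beta=0$, then $\Phi=1$. If $N>n$, then $n/\xi<2$ and $\Phi\le1+2/c_0$. In these two cases it suffices to force an error of $1$. Let $X$ be the round sphere of dimension $k+1$ and diameter $1$, and let $G$ be a single vertex. Given at most $k$ roots, choose $x\in X$ orthogonal to all of them. For each root $r$, the points $x$ and $-x$ lie on the equator of $r$, which is a path connected level set of $f_r$. So $\rho_r(x,-x)=0$ and $\err(R)=1$.
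\end{proof}

\section{Discussion}

The Betti number in the approximation of a filamentary metric by Reeb graphs can be removed by adding roots, and Theorems~\ref{thm:upper} and~\ref{thm:lower} give the worst-case cost of doing so at every level of accuracy. Long edges do not lower this cost. We have not optimized the constants, and the one in Lemma~\ref{lem:exp} is far too large to predict behavior on data.

Two questions remain. First, the graphs of Section~\ref{sec:lower} are in general far from planar, because many wings share the same address fans. For road networks it would be useful to know whether the error near a planar graph decays like a power of $k$ from the first roots on. Second, the greedy rule is optimal only in the worst case. We do not know how its error on a given space compares with that of the best $k$ roots for that space.

\end{document}
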